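# State Feedback Can Fail in a Stochastic Linear-Quadratic Leader-Follower Differential Game with Elephant Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the leader of a stochastic linear-quadratic leader-follower game can compute the open-loop Stackelberg strategy from the whole past of the state, its elephant memory. We study a scalar game with one Brownian motion and positive weights. Its diffusion coefficient is the convolution of the state with a measure having an atom at zero. Linear feedbacks of the entire past stay a positive distance from the leader's value unless the memory vanishes. If the memory has a $C^2$ kernel $k$ with $k(0)\ne0$, an explicit inequality implies that, on every horizon, the strategy is not any Borel function of the past of the state. For such kernels and short horizons, we find the exact threshold for the existence of a state feedback, the critical case aside. Finally, in a separate advertising example, linear feedback loses an arbitrarily large factor, and polynomial feedback of degree $N$ loses an amount of exact order $N^{-1/2}$.

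**Keywords:** Leader-follower differential game, elephant memory, state feedback, lower bound, loss of information

## 1 Introduction

In a Stackelberg game [14], the leader commits to a strategy and the follower responds optimally. Dynamic versions were studied by Simaan and Cruz [13], and stochastic linear-quadratic ones by Bagchi and Başar [3]. Yong [18] admitted controlled diffusions and represented the open-loop solution as a feedback, provided that a Riccati equation is solvable. Bensoussan et al. [4] developed the maximum principle under several information structures. Lü et al. [9] give a recent account of the subject.

Games with time delay were treated by Xu et al. [17] and by Meng and Shi [11]. Agram and Øksendal [2] studied control systems with *elephant memory*, whose coefficients depend on the entire past. Li and Shi [8] brought this memory into the leader-follower game, and in particular into its diffusion term. Under three structural assumptions, called (A1)–(A3) there, they give a linear state feedback representation, and they propose weakening or removing these assumptions.

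The representations in [8, 18] involve an adjoint process besides the state, and this process is driven by the Brownian motion. It is natural to expect that a leader who remembers the whole trajectory can reconstruct it. With one Brownian motion, it seems enough to subtract the drift from $dx$ and divide by the diffusion coefficient. We show that this expectation is false. Our games do not satisfy (A1), so the results do not contradict [8], but they limit what an extension of it can achieve. To our knowledge they are new. The contributions are as follows.

(1) For the scalar game (2.1)–(2.2), whose memory measure has an atom at zero, linear feedbacks of the whole past approach the leader's value if and only if there is no memory (Theorem 4.2). No bound on the gains is imposed.

(2) Suppose that the diffusion coefficient is $c(x+k*x)$, with $c\neq0$, $k\in C^2$ and $k(0)\ne0$. Let $g^1,g^2>0$ be the terminal weights of the follower and the leader. If
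$$k'(0)+(g^1+g^2/2)\,k(0)<k(0)^2,$$
then on every horizon the Stackelberg strategy has no state feedback representation, linear or nonlinear (Theorem 4.3). This holds although the diffusion coefficient is observable and almost surely nonzero at each time. Arbitrarily small kernels can have this effect.

(3) For the same kernels and short horizons, the sign of one explicit number, if nonzero, decides whether a state feedback exists (Theorem 4.3).

(4) In a staged advertising example, linear feedback loses an unbounded factor, and feedback of degree $N$ loses exactly the order $N^{-1/2}$ (Theorem 5.1).

Witsenhausen [16] showed that nonlinear strategies can beat linear ones when the controller forgets the past. Here nothing is forgotten. Information is lost at the instants when the diffusion coefficient crosses zero, which is closer to Tsirelson's example [15]. The local mechanism is due to Jeulin and Yor [7]. The map $W\mapsto W-\chi\int_0^\cdot W(s)\,ds/s$ annihilates $t^\chi$, which is a Cameron–Martin direction exactly when $\chi>1/2$. We show that optimal play produces this singularity at a random time.

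Section 2 states the problem. Sections 3 and 4 treat the follower and the leader. Section 5 contains the advertising example, and Section 6 concludes.

## 2 Problem statement and preliminaries

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. Let $\mathcal U=L^2_{\mathcal F}([0,T];\mathbb R)$, with norm $\|\cdot\|$. We write $x_t=\{x(s)\}_{0\le s\le t}$ and $(k*x)(t)=\int_0^tk(t-s)x(s)ds$. For $Z\in L^2(\mathcal F_t)$, the integrand $\nabla_sZ$ is defined by
$$Z=\mathbb EZ+\int_0^t\nabla_sZ\,dW(s),$$
and is zero for $s>t$. The letter $C$ denotes constants that may change from line to line.

The follower chooses $u^1\in\mathcal U$ and the leader chooses $u^2\in\mathcal U$. The state equation and the costs are
$$dx=(u^1+u^2)dt+\sigma\,dW,\quad x(0)=1,\quad \sigma(t)=(Lx)(t):=\int_{[0,t]}x(t-v)\,\mu(dv), \tag{2.1}$$
$$J^i=\|u^i\|^2+g^i\,\mathbb E\,x(T)^2,\qquad i=1,2. \tag{2.2}$$
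Thus the diffusion is a linear functional of the elephant memory, while the controls act through their present values. Until Section 5 we always assume:

**(H1)** $g^1,g^2>0$, and $\mu$ is a finite signed measure on $[0,T)$ with $c:=\mu(\{0\})>0$.

The case $c<0$ reduces to this one by changing the signs of $\mu$ and $W$. Some results also use:

**(H2)** $\sigma=c(x+k*x)$ with $k\in C^2([0,T])$.

Equation (2.1) has a unique solution in $L^2(\Omega;C([0,T]))$, which is a continuous affine function of $u=u^1+u^2$ (see [10, Chapter 5]). Write $x(T)=F_0+Su$, where $S:\mathcal U\to L^2(\mathcal F_T)$ is bounded and linear, and put $\Sigma=SS^*$. The follower's unique best response to $u^2$ is given by
$$u^1=-g^1S^*x(T),\qquad x(T)=(I+g^1\Sigma)^{-1}(F_0+Su^2). \tag{2.3}$$
The leader's resulting cost $\hat J(u^2)$ is $\|u^2\|^2$ plus a nonnegative quadratic functional. It therefore has a unique minimizer $\bar u^2$. With $V=\hat J(\bar u^2)$,
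$$\hat J(u^2)-V\ge\|u^2-\bar u^2\|^2. \tag{2.4}$$
Bars will mark the processes of this open-loop Stackelberg solution.

**Definition 2.1.** Let $x$ be the state generated by $u^2$ and the follower's best response to it.

(i) $u^2$ is a *state feedback* if, for a.e. $t$, there is a Borel map $\Phi_t$ on $C([0,t])$ with $u^2(t)=\Phi_t(x_t)$ a.s.

(ii) $u^2$ is a *feedback of degree $N$* if, for a.e. $t$, $u^2(t)$ is an $L^2$-limit of polynomials of degree at most $N$ in finitely many values $x(s)$, $s\le t$. The infimum of $\hat J$ over these controls is denoted by $V_N$.

Class (i) contains every controller that computes its action from the observed state, whatever its internal memory. Degree one contains every continuous affine functional of $x_t$.

## 3 Optimization problem for the follower

For $\gamma>0$ we consider the following problem.

**Problem (F$_\gamma$).** Minimize $\|u\|^2+\gamma\,\mathbb Ex(T)^2$ over $u\in\mathcal U$, where $x$ solves (2.1) with drift $u$.

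For $\gamma=g^1$, this is the follower's problem against an idle leader. Other values of $\gamma$ are needed in Section 4. The unique solution is
$$u^\gamma=-\gamma S^*(I+\gamma\Sigma)^{-1}F_0. \tag{3.1}$$
Linear feedback for single-player problems with memory is known; see, for example, [1, 6]. We derive it in the form that we need. The superscript $\gamma$ is omitted when it is not required.

Let $\mathcal Y_s$ be the space of functions on $[0,T]$ that vanish on $[0,s)$ and belong to $H^1$ on $[s,T]$. For a bounded Borel function $P\ge0$ and piecewise $H^1$ functions $y,z$, set
$$q(y,z)=\gamma y(T)z(T)+\int_0^T\big[\dot y\dot z+P\,(Ly)(Lz)\big]dt,$$
where the dot denotes the a.e. derivative.

**Lemma 3.1.** *There is a bounded Borel function $P\ge0$, nondecreasing in $\gamma$, such that*
$$P(s)=\min\{q(y,y):y\in\mathcal Y_s,\ y(s)=1\}. \tag{3.2}$$
*Let $y(\cdot,s)$ be the minimizer and $R(\cdot,s)=Ly(\cdot,s)$. Then $\dot y(t,s)$ is bounded, and for $t\ge s$*
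$$\dot y(t,s)=-P(t)y(t,s)-M(t)y(\cdot,s),\qquad M(t)\varphi:=\int_t^TP(r)R(r,t)\,L(\varphi1_{[0,t)})(r)\,dr. \tag{3.3}$$

*Proof.* Let $\mathcal T(P)$ be the right side of (3.2). It is monotone in $P$ and in $\gamma$. The minimum and the minimizer are Borel in $s$, by separability and strong convexity in $\dot y$. Testing with $1_{[s,T]}$ gives $\mathcal T(P)(s)\le\gamma+\|\mu\|^2\int_s^TP$. Hence the iterates $P_n=\mathcal T^n(0)$ increase to a limit $P\le\gamma\exp(\|\mu\|^2T)$. Their minimizers are uniformly bounded, so
$$0\le\mathcal T(P)-\mathcal T(P_n)\le C\int_0^T(P-P_n)\to0.$$
This proves (3.2).

By optimality, $q(y(\cdot,s),z)=0$ whenever $z\in\mathcal Y_s$ and $z(s)=0$. Writing $z=\int_s^T\dot z(t)1_{[t,T]}dt$, we obtain
$$\dot y(t,s)=-q(y(\cdot,s),1_{[t,T]})=-q(y(\cdot,s),y(\cdot,t)).$$
The second equality holds because $y(\cdot,t)-1_{[t,T]}$ is such a $z$. Thus $|\dot y(t,s)|\le\sqrt{P(s)P(t)}$. Now split $y(\cdot,s)$ into its parts on $[t,T]$ and $[0,t)$. By the optimality of $y(\cdot,t)$, the first contributes $P(t)y(t,s)$. The second contributes $M(t)y(\cdot,s)$. ∎

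**Theorem 3.1.** *The optimal control of Problem (F$_\gamma$) is the linear feedback $u(t)=-P(t)x(t)-M(t)x$. Moreover,*
$$\nabla_su(t)=\dot y(t,s)\sigma(s),\qquad \sigma(t)=R(t,0)+\int_0^tR(t,s)\sigma(s)\,dW(s). \tag{3.4}$$

*Proof.* For any control, the stochastic Fubini theorem shows that $\nabla_sx(\cdot)$ belongs to $\mathcal Y_s$, with initial value $\sigma(s)$ and derivative $\nabla_su$. Also $\nabla_s\sigma=L\nabla_sx$ and $\mathbb E\sigma=L\mathbb Ex$. By Itô's isometry and (3.2),
$$\|u\|^2+\gamma\mathbb Ex(T)^2+\mathbb E\!\int_0^T\!P\sigma^2dt=q(\mathbb Ex,\mathbb Ex)+\mathbb E\!\int_0^T\!q(\nabla_sx,\nabla_sx)ds\ge P(0)+\mathbb E\!\int_0^T\!P\sigma^2ds.$$
Equality is attained by solving the Volterra equation in (3.4) and putting
$$x(t)=y(t,0)+\int_0^ty(t,s)\sigma(s)dW(s),\qquad u(t)=\dot y(t,0)+\int_0^t\dot y(t,s)\sigma(s)dW(s).$$
The feedback formula then follows from (3.3). ∎

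**Lemma 3.2.** *We have $\inf_t\mathbb E\sigma^\gamma(t)^2>0$. If $\alpha>\beta>0$, then $\inf_t(P^\alpha-P^\beta)(t)>0$.*

*Proof.* As $t-s\to0$, we have $y(t,s)\to1$ and $R(t,s)\to c$ uniformly. Choose $\varepsilon$ such that $y\ge1/2$ and $R\ge c/2$ for $0\le t-s\le\varepsilon$. By (3.4),
$$\mathbb E\sigma(t)^2=R(t,0)^2+\int_0^tR(t,s)^2\,\mathbb E\sigma(s)^2ds.$$
This gives a positive lower bound on $[0,\varepsilon]$, which propagates forward in steps of length $\varepsilon/2$. Next, test (3.2) for $\beta$ with $y^\alpha(\cdot,s)$. The function $p=P^\alpha-P^\beta\ge0$ then satisfies
$$p(s)\ge(\alpha-\beta)y^\alpha(T,s)^2+\int_s^Tp(t)R^\alpha(t,s)^2dt,$$
and the same argument applies backward from $T$. ∎

For a kernel $G$, we write $(G\varphi)(t)=\int_0^tG(t,r)\varphi(r)dr$.

**Lemma 3.3.** *Assume (H2). Then $P$ is Lipschitz. With $m=k(0)-P$, the optimal processes satisfy*
$$d\sigma=(m\sigma+G\sigma)dt+c\sigma\,dW,\qquad \sigma(0)=c,\qquad cu=-P\sigma+H\sigma, \tag{3.5}$$
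*where $H$ is a bounded kernel and $G$ is a Lipschitz kernel with*
$$-G(T,T)=\vartheta^\gamma:=k(0)^2-k'(0)-\gamma k(0). \tag{3.6}$$
*If $k$ is fixed on $[0,1]$, all bounds are uniform for $T\le1$.*

*Proof.* Here $M(t)\varphi=(\Gamma\varphi)(t)$, with the bounded kernel
$$\Gamma(t,r)=c\int_t^TP(t')R(t',t)k(t'-r)dt'.$$
By (3.3) and Gronwall's inequality, $y(t,s)$ is Lipschitz in $s$. Hence so is $R(t,s)$, and $\Gamma$ is Lipschitz. The function
$$P(t)=q(y(\cdot,t),1_{[t,T]})=\gamma y(T,t)+\int_t^TP(r)R(r,t)\mu([0,r-t])dr$$
is Lipschitz as well, and $P(T)=\gamma$.

Let $\hat k\in C^1$ solve $\hat k+k*\hat k=k$. Then $\hat k(0)=k(0)$ and
$$cx=\sigma-\hat k*\sigma. \tag{3.7}$$
The drift of $\sigma$ is $c[(k(0)-P)x+k'*x-\Gamma x]$. Substituting (3.7) here and in $u=-Px-\Gamma x$ gives (3.5), with
$$G(t,t)=k'(0)-\Gamma(t,t)-m(t)k(0).$$
Since $\Gamma(T,T)=0$, (3.6) follows. ∎

## 4 Optimization problem for the leader

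Let $\alpha>\beta>0$ be determined by $\alpha+\beta=2g^1+g^2$ and $\alpha\beta=(g^1)^2$. Put
$$A=\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt\beta},\qquad B=1-A,\qquad p=P^\alpha-P^\beta.$$
Then $A>B>0$, $A\alpha+B\beta=g^1+g^2$ and $(A-B)(\alpha-\beta)=g^2$.

We first express the solution of the game through two problems of Section 3.

**Theorem 4.1.** *The Stackelberg solution satisfies*
$$\bar x=Ax^\alpha+Bx^\beta,\qquad\bar\sigma=A\sigma^\alpha+B\sigma^\beta,\qquad\bar u^2=(A-B)(u^\alpha-u^\beta). \tag{4.1}$$

*Proof.* The leader's first-order condition is $\bar u^2=-g^2S^*(I+g^1\Sigma)^{-1}\bar x(T)$. Let
$$\mathcal D=(I+g^1\Sigma)^2+g^2\Sigma=(I+\alpha\Sigma)(I+\beta\Sigma).$$
By (2.3), $\bar x(T)=(I+g^1\Sigma)\mathcal D^{-1}F_0$. Therefore
$$\bar u^2=-g^2S^*\mathcal D^{-1}F_0,\qquad\bar u^1+\bar u^2=-S^*\big[(g^1+g^2)I+\alpha\beta\Sigma\big]\mathcal D^{-1}F_0.$$
By (3.1), $u^\alpha=-S^*(\alpha I+\alpha\beta\Sigma)\mathcal D^{-1}F_0$, and similarly for $u^\beta$. This gives the formula for $\bar u^2$, and also $\bar u^1+\bar u^2=Au^\alpha+Bu^\beta$. The other two formulas follow because the state is affine in the drift. ∎

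The leader thus observes one mixture of two systems and needs a different one. We first examine linear feedback.

**Lemma 4.1.** *If $\sigma^\alpha(t)$ and $\sigma^\beta(t)$ are linearly dependent in $L^2(\Omega)$ for a.e. $t$, then $\mu=c\delta_0$.*

*Proof.* Put $\omega(h)=\sup_{0\le v\le h}|\mu((0,v])|$ and $\bar\omega(h)=\int_0^h\omega$. Below, $h=t-s$.

The integral $L(y(\cdot,s)1_{[0,t)})(r)$ runs over $v\in(r-t,r-s]$. It is therefore bounded by $C|\mu|((r-t,r-s])$. After an integration by parts, it is also bounded by $C\omega(r-s)$. Integrating in $r$ gives
$$|M(t)y(\cdot,s)|\le C\min\{h,\bar\omega(T-s)\}.$$
Let $\tilde R^\gamma(t,s)=R^\gamma(t,s)\exp\int_s^tP^\gamma$. Variation of constants in (3.3) yields
$$\tilde R^\alpha(t,s)-\tilde R^\beta(t,s)=N(t,h)+O\big(h\min\{h,\bar\omega(T-s)\}\big), \tag{4.2}$$
where
$$N(t,h)=\int_{(0,h]}\phi_t(v)\mu(dv),\qquad\phi_t(v)=\exp\int_{t-v}^tP^\alpha-\exp\int_{t-v}^tP^\beta .$$
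The function $\phi_t$ is Lipschitz, and $v/C\le\phi_t(v)\le Cv$ by Lemma 3.2. In particular, (4.2) is $o(h)$ uniformly.

By hypothesis and Lemma 3.2, $\sigma^\alpha(t)=\lambda(t)\sigma^\beta(t)$ for a bounded, nonvanishing, deterministic $\lambda$. Compare the martingale integrands in (3.4), and put $\tilde\lambda(t)=\lambda(t)\exp\int_0^tp$. This gives
$$\tilde\lambda(s)\tilde R^\alpha(t,s)=\tilde\lambda(t)\tilde R^\beta(t,s)\quad\text{for a.e. }s<t.$$
Since $\tilde R^\beta\to c$ as $h\to0$, we get $\tilde\lambda(t)-\tilde\lambda(s)=o(h)$, uniformly outside a null set. So $\tilde\lambda$ has distributional derivative zero, and $\tilde R^\alpha=\tilde R^\beta$ a.e.

Now (4.2) gives $|N(t,h)|\le Ch\bar\omega(T-t+h)$ a.e. Letting $t\uparrow T$ and using right-continuity in $h$, we obtain $|N(T,h)|\le Ch\bar\omega(h)$ for all $h<T$. Integration by parts gives
$$\mu((0,h])=\frac{N(T,h)}{\phi_T(h)}+\int_0^h\frac{N(T,v)\phi_T'(v)}{\phi_T(v)^2}dv.$$
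Because $\bar\omega(v)\le v\omega(v)$, it follows that $\omega(h)\le C\int_0^h\omega$. By Gronwall's inequality, $\omega=0$. ∎

**Theorem 4.2.** *Assume (H1). If $\mu=c\delta_0$, then $\bar u^2(t)$ is a bounded deterministic multiple of $\bar x(t)$. For every other $\mu$, we have $V_1>V$.*

*Proof.* Let $\mathcal E(t)=\exp(cW(t)-c^2t/2)$. If $\mu=c\delta_0$, then $M=0$ and $x^\gamma(t)=\mathcal E(t)\exp(-\int_0^tP^\gamma)$. The first assertion follows from (4.1).

Let $\mu\ne c\delta_0$. The map $t\mapsto\sigma^\gamma(t)\in L^2(\Omega)$ is continuous except at atoms of $\mu$. By Lemma 4.1, there is an open interval $\mathcal I$ on which both $\|\bar\sigma(s)\|_{L^2(\Omega)}$ and the distance from $\sigma^\alpha(s)$ to the line $\mathbb R\bar\sigma(s)$ are bounded away from zero. Modulo this line, (3.4) and (4.1) give
$$\nabla_s\bar u^2(t)\equiv(A-B)\Big[\dot y^\alpha(t,s)+\frac AB\dot y^\beta(t,s)\Big]\sigma^\alpha(s).$$
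By (3.3), the bracket equals $-P^\alpha(t)-\frac ABP^\beta(t)+O(t-s)$. By Lemma 3.2, it stays away from zero for small $t-s$.

For $t\in\mathcal I$, let $\|\cdot\|_h$ be the norm of $L^2([t-h,t]\times\Omega)$ in the variable $s$. We have shown that there is $c_1>0$ such that, for all small $h$ and all deterministic $\varphi$,
$$\|\nabla\bar u^2(t)-\varphi\bar\sigma\|_h\ge c_1\sqrt h,\qquad\|\varphi\bar\sigma\|_h\ge c_1\|\varphi\|_h. \tag{4.3}$$

Suppose that $V_1=V$. By (2.4), there are feedbacks $u_n^2$ of degree one converging to $\bar u^2$ in $\mathcal U$. Let $x_n,b_n,\sigma_n$ be the corresponding states, drifts and diffusion coefficients. Then $b_n\to\bar u^1+\bar u^2$ in $\mathcal U$, and $\sigma_n(s)\to\bar\sigma(s)$ in $L^2(\Omega)$ uniformly in $s$. Along a subsequence, $u_n^2(t)\to\bar u^2(t)$ in $L^2(\Omega)$ for a.e. $t$. So for some $t\in\mathcal I$ there are constants $a_n$ and step functions $\varphi_n$ with
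$$Z_n:=a_n+\int_0^t\varphi_n\,dx_n\to\bar u^2(t)\quad\text{in }L^2(\Omega).$$
We have
$$\nabla_sZ_n=\varphi_n(s)\sigma_n(s)+\int_s^t\varphi_n(r)\nabla_sb_n(r)dr.$$
By (3.4), $\mathbb E|\nabla_su^\gamma(r)|^2$ is bounded. The Cauchy–Schwarz inequality therefore gives, as $n\to\infty$,
$$\|\nabla Z_n-\varphi_n\bar\sigma\|_h\le(Ch+o(1))\|\varphi_n\|_h .$$
Also $\|\nabla Z_n\|_h\to\|\nabla\bar u^2(t)\|_h\le C\sqrt h$. For small $h$, the second inequality in (4.3) yields $\limsup_n\|\varphi_n\|_h\le C\sqrt h$. The first then yields $c_1\sqrt h\le Ch^{3/2}$, a contradiction. ∎

We turn to arbitrary feedbacks, and assume (H2) for the rest of this section. Let $e$ be a positive, piecewise continuous function, with $e$ and $1/e$ bounded. For $\gamma=\alpha,\beta$, consider
$$\dot X^\gamma=m^\gamma X^\gamma+Y^\gamma/e,\qquad Y^\gamma=G^\gamma(eX^\gamma),\qquad X^\gamma(0)=c. \tag{4.4}$$
Put
$$\bar X=AX^\alpha+BX^\beta,\qquad\bar Y=AY^\alpha+BY^\beta,\qquad\xi=eAX^\alpha,\qquad D=e\,\frac{d\bar X}{dt}.$$
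For $e=\mathcal E$, Itô's formula and (3.5) give $\sigma^\gamma=\mathcal EX^\gamma$. Then $\xi=A\sigma^\alpha$, and $D$ is the drift of $\bar\sigma$. Through (3.5) and (3.7), this defines all our processes as Borel functionals of the path $W$. Since $m^\alpha-m^\beta=-p$,
$$D=\bar Y-p\xi\quad\text{whenever }\bar X=0. \tag{4.5}$$

Gronwall's inequality gives two further facts.

- $X^\gamma$ and $Y^\gamma$ converge uniformly when $e$ converges a.e., with $e$ and $1/e$ uniformly bounded.
- If $e(t)$ is replaced by $e(t)\exp(\lambda t)$, then
$$X^\gamma(t)\to c\exp\int_0^tm^\gamma>0\qquad(\lambda\to+\infty). \tag{4.6}$$

**Lemma 4.2.** *Suppose that, for some stopping time $\tau$, the event*
$$E=\Big\{\tau<T,\ \bar\sigma(\tau)=0,\ D(\tau)\ne0,\ \chi:=\frac{p(\tau)\xi(\tau)}{D(\tau)}>\frac12\Big\}$$
*has positive probability. Then $\bar u^2$ is not a state feedback.*

*Proof.* We construct a shift $W'=W+\int_0^\cdot h\,ds$ that changes $\bar u^2$ but not $\bar x$. Put $\hat G=G^\alpha-G^\beta$. By direct substitution, $\sigma^\alpha+\psi/A$ and $\sigma^\beta-\psi/B$ solve (3.5) driven by $W'$, provided that
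$$c\bar\sigma h=p\psi-\hat G\psi,\qquad d\psi=\big[m^\alpha\psi+G^\alpha\psi+c(\xi+\psi)h\big]dt+c\psi\,dW. \tag{4.7}$$
We take $\psi=h=0$ up to time $\tau$, and at all times outside $E$. On $E$, we construct a nonzero solution leaving $0$ at time $\tau$.

Write $r=t-\tau$. The paths of $D$, $p\xi$ and $\mathcal E$ are Hölder continuous of order $1/3$, and $\bar\sigma(t)=\mathcal E(t)\int_\tau^tD/\mathcal E\,ds$. Hence, with random constants,
$$\bar\sigma(t)=D(\tau)\,r\,(1+O(r^{1/3})),\qquad\frac{p\xi}{\bar\sigma}(t)=\frac\chi r+O(r^{-2/3}).$$
Let $\tau_1=\inf\{t>\tau:\bar\sigma(t)/(D(\tau)r)\le1/2\}\wedge T$, so that $\tau_1>\tau$. On $(\tau,\tau_1]$, define the adapted process
$$\Theta(t)=r^\chi\,\mathcal E(t)\exp\int_\tau^t\Big[m^\alpha+\frac{p\xi}{\bar\sigma}-\frac\chi{s-\tau}\Big]ds.$$
On this interval, $\Theta$ is comparable to $r^\chi$ and $|\bar\sigma|$ is comparable to $r$. With $\psi=\Theta U$, the system (4.7) holds if $h$ is defined by its first equation and
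$$U(t)=1+\int_\tau^t\frac1\Theta\Big[G^\alpha\psi+\frac{p\psi^2-(\xi+\psi)\hat G\psi}{\bar\sigma}\Big]ds. \tag{4.8}$$

Truncate $U$ at $\pm2$ on the right side. Both $G^\alpha\psi$ and $\hat G\psi$ are $O(r^{\chi+1})$. So the integrand is bounded by $C(1+r^{\chi-1})$, with $C$ random. It is Lipschitz in the supremum norm of the past of $U$, with a constant of the same integrable form. Picard iteration therefore converges pathwise to a continuous adapted solution.

The resulting $h$ is $O(r^{\chi-1})$. It is square integrable because $\chi>1/2$. Let $\tau_2>\tau$ be the first time at which $t=\tau_1$, or $|U-1|=1/2$, or $\int_\tau^th^2ds=1$. Set $h=0$ after $\tau_2$. Since $h$ is adapted and $\int_0^Th^2ds\le1$, Girsanov's theorem shows that the law of $W'$ is equivalent to Wiener measure.

On $[0,\tau_2]$, uniqueness in (4.4) gives
$$\sigma^\alpha(W')=\sigma^\alpha+\psi/A,\qquad\sigma^\beta(W')=\sigma^\beta-\psi/B.$$
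So $\bar\sigma(W')=\bar\sigma(W)$ there, and $\bar x(W')=\bar x(W)$ by (3.7). On the other hand, (3.5) and (4.1) give
$$\bar u^2(t;W')-\bar u^2(t;W)=-\frac{A-B}{c}\Big(\frac{P^\alpha}A+\frac{P^\beta}B\Big)(t)\,\psi(t)+O(r^{\chi+1}).$$
Since $\psi$ is comparable to $r^\chi$, this difference is nonzero on an interval to the right of $\tau$.

Suppose that $\bar u^2(t)=\Phi_t(\bar x_t)$ a.s. for a.e. $t$. By equivalence of the laws, the same identity holds at $W'$. Thus, for a.e. $t$, the difference above vanishes a.s. on $E\cap\{t<\tau_2\}$. This contradicts Fubini's theorem. ∎

It remains to find such a zero of $\bar\sigma$. Recall the numbers $\vartheta^\gamma$ from (3.6).

**Lemma 4.3.** *Let $k(0)\ne0$. The hypothesis of Lemma 4.2 holds if $\vartheta^\alpha+\vartheta^\beta>0$. If $k$ is fixed on $[0,1]$, it also holds for all sufficiently small $T$ when $A\vartheta^\alpha+B\vartheta^\beta>0$.*

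*Proof.* We build a suitable deterministic $e$ in (4.4), and then use the support of $\mathcal E$.

*Step 1: a fast move.* Suppose that $e$ has been chosen on $[0,t]$, with $t<T$. Put $a=-G^\alpha(t,t)$ and $b=-G^\beta(t,t)$, and fix $\theta>0$. Continue $e$ by the value $\varepsilon^{-2}$ for a time $\varepsilon$, and then by the value $1$ for a time $\theta\varepsilon$.

On the first piece, $X^\alpha$ changes by $O(\varepsilon)$. Throughout the second piece, (4.4) gives
$$\varepsilon Y^\alpha=-aX^\alpha(t)+O(\varepsilon),\qquad X^\alpha(t+\varepsilon+\theta'\varepsilon)=(1-\theta'a)X^\alpha(t)+O(\varepsilon), \tag{4.9}$$
for $0\le\theta'\le\theta$. The same holds for $\beta$, with $b$ in place of $a$. As $\varepsilon\to0$, this move takes no time and multiplies the ratio $\zeta=X^\beta/X^\alpha$ by
$$f(\theta)=\frac{1-\theta b}{1-\theta a}.$$
The derivative $f'$ has the sign of $a-b$. Finitely many moves can be carried out to any accuracy, by choosing each $\varepsilon$ after the preceding ones.

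*Step 2: choice of the moves.* We claim that we can reach a ratio $\zeta$, with $X^\alpha\neq0$, for which
$$\zeta(a-b)>0,\qquad\zeta f(\theta_*)=-A/B\ \text{ for some }\theta_*>0. \tag{4.10}$$
These conditions are stable under small changes of $\zeta,a,b$.

Let $\vartheta^\alpha+\vartheta^\beta>0$. Since $k(0)\ne0$, we have $\vartheta^\alpha\ne\vartheta^\beta$. For a starting time $t$ near $T$, either $a>|b|$ or $b>|a|$. By (4.6), we may start with $X^\alpha,X^\beta>0$.

- If $a>|b|$, then on $\theta>1/a$ the function $f$ increases from $-\infty$ to $b/a\in(-1,1)$. An even number of moves with $0<|f(\theta)|<1$ makes $0<\zeta<1$. Since $A/B>1$, (4.10) holds.
- If $b>|a|$, then $f$ decreases from $1$ to $0$ on $[0,1/b]$, and later takes values below $-1$. An odd number of moves with $f(\theta)<-1$ makes $\zeta<-A/B$. Then (4.10) holds with $\theta_*<1/b$.

In the remaining case, $A\vartheta^\alpha+B\vartheta^\beta>0\ge\vartheta^\alpha+\vartheta^\beta$. Since $A>B$, this forces $\vartheta^\alpha>\max\{\vartheta^\beta,0\}$. Start at $t=0$, where $\zeta=1$. For small $T$, Lemma 3.3 gives $a>\max\{b,0\}$ and $b/a>-A/B$. So (4.10) holds at once.

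*Step 3: the crossing.* Make a last move with $\theta>\theta_*$. By (4.9), on its second piece $\bar X$ converges to an affine function of $\theta'$, whose slope is the limit of $\varepsilon\bar Y$. This function vanishes at $\theta_*$. Its slope equals $B\zeta f'(\theta_*)$ times the limiting value of $X^\alpha$ at $\theta_*$. Hence, for small $\varepsilon$, there is $t_*<T$ at which $\bar X$ crosses zero in the direction of $\bar Y(t_*)$, and $X^\alpha(t_*)\bar Y(t_*)>0$. Fix such an $\varepsilon$.

Take $t_1<t_*$ close to $t_*$, and redefine $e$ on $[t_1,T]$ as the positive constant
$$e_*=\frac{\bar Y(t_*)}{2p(t_*)AX^\alpha(t_*)}.$$
The functions $X^\gamma,Y^\gamma$ are Lipschitz uniformly in $t_1$. By (4.5), there is $t_2\in(t_*,T)$, independent of $t_1$, such that $D$ and $p\xi$ are both within ten percent of $\bar Y(t_*)/2$ on $[t_1,t_2]$. Moreover, $\bar X(t_1)$ has the sign opposite to that of $D$, and tends to $0$ as $t_1\uparrow t_*$. For $t_1$ close enough to $t_*$, we therefore have
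$$\bar X(t_1)\bar X(t_2)<0,\qquad D\ne0\ \text{ and }\ p\xi/D>1/2\ \text{ on }[t_1,t_2]. \tag{4.11}$$

These strict inequalities persist when $e$ is approximated on $[0,t_1]$ so as to become continuous, with $e(0)=1$. They then hold on a uniform neighborhood of $e$. The process $\mathcal E$ lies in this neighborhood with positive probability. Take $\tau=\inf\{t\ge t_1:\bar\sigma(t)=0\}\wedge T$. ∎

We can now state the main theorem. Define
$$\Delta_1=k(0)^2-k'(0)-\big(g^1+\tfrac12g^2\big)k(0),\qquad\Delta_2=k(0)^2-k'(0)-(g^1+g^2)k(0).$$

**Theorem 4.3.** *Assume (H1), (H2) and $k(0)\ne0$.*

*(i) If $\Delta_1>0$, then the leader's Stackelberg strategy $\bar u^2$ is not a state feedback, whatever the horizon $T$.*

*(ii) Fix $c,g^1,g^2$ and $k\in C^2([0,1])$, and let $\Delta=\max\{\Delta_1,\Delta_2\}\ne0$. For all sufficiently small $T$, the strategy $\bar u^2$ is a state feedback if and only if $\Delta<0$.*

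*Proof.* We have $\Delta_1=(\vartheta^\alpha+\vartheta^\beta)/2$ and $\Delta_2=A\vartheta^\alpha+B\vartheta^\beta$. Lemmas 4.2 and 4.3 thus give (i), and also (ii) when $\Delta>0$.

Let $\Delta<0$. We first show that $\bar\sigma>0$ for small $T$. Put $\tilde G^\gamma(t,r)=G^\gamma(t,r)\exp(-\int_r^tm^\gamma)$. By Lemma 3.3, $\tilde G^\gamma=-\vartheta^\gamma+O(T)$. Picard iteration in (4.4) gives
$$X^\gamma(t)=c\exp\Big(\int_0^tm^\gamma\Big)\sum_{n\ge0}\ \int_{t>t_1>r_1>\dots>t_n>r_n>0}\ \prod_{i=1}^n\tilde G^\gamma(t_i,r_i)\frac{e(r_i)}{e(t_i)}\,dt_i\,dr_i .$$
If both $\vartheta^\gamma$ are negative, all terms are positive for small $T$. Otherwise exactly one of them is negative. It exceeds the other in absolute value because $\Delta_1<0$. It still does so after weighting by $A$ and $B$, because $\Delta_2<0$. For small $T$, the positive $n$-th integrand in $AX^\alpha+BX^\beta$ then dominates the other one, for every $n\ge1$. In both cases $\bar X>0$ for every $e$.

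By (4.4), the ratio $\eta=A\sigma^\alpha/\bar\sigma$ now satisfies
$$\dot\eta=-p\,\eta(1-\eta)+\frac{(1-\eta)G^\alpha(\eta\bar\sigma)-\eta\,G^\beta((1-\eta)\bar\sigma)}{\bar\sigma},\qquad\eta(0)=A.$$
This equation is locally Lipschitz, and its only random input is $\bar\sigma=L\bar x$. So $\eta(t)$ is a Borel function of $\bar x_t$. The same is then true of $\sigma^\alpha(t)$ and $\sigma^\beta(t)$, and of $\bar u^2(t)$ by (3.5) and (4.1). ∎

**Remark 4.1.** Take the undiscounted memory $\sigma(t)=c\,[x(t)+\kappa\int_0^tx(s)ds]$. Theorems 4.2 and 4.3 give the following picture.

| Memory weight | The leader's Stackelberg strategy |
|---|---|
| $\kappa<0$ | is not a state feedback, for every $T$ |
| $\kappa=0$ | is a linear feedback of the present state |
| $0<\kappa<g^1+g^2/2$ | is a state feedback for small $T$; $V_1>V$ for every $T$ |
| $\kappa>g^1+g^2/2$ | is not a state feedback, for every $T$ |

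Here $(x,\int_0^\cdot x)$ is the state of a memoryless game. So the adjoint process in Yong's representation [18] cannot in general be eliminated either, already in dimension two. For the fading memory $k(v)=\kappa\exp(-\theta v)$ with $\theta\ge g^1+g^2/2$, part (i) applies to every $\kappa>0$, however small.

**Remark 4.2.** The failure is not caused by a period without noise. Under (H2), $\bar\sigma(t)\ne0$ a.s. for each $t$. Indeed, with $e(s)=\mathcal E(s)\exp(\lambda s)$, the value $\bar X(t)$ is entire in $\lambda$. By (4.6), it has at most countably many zeros. The claim follows from the theorems of Fubini and Cameron–Martin.

## 5 An application to a staged advertising problem

We now measure the loss in a stylized example, with time-dependent coefficients and a memory of the leader's control. Definition 2.1 applies to it without change.

Let $x$ be the deviation of a brand's image from its target. The retailer, who is the follower, promotes the product in the first period. A market shock follows. In the third period the deviation is corrected on average, with a volatility equal to its remembered value. The manufacturer, who is the leader, books advertising in the fourth period, and it takes effect in the fifth. With $x(0)=1$,
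$$dx(t)=\begin{cases}u^1(t)dt,&0\le t<1,\\ x(0)\,dW(t),&1\le t<2,\\ -x(2)dt+x(2)\,dW(t),&2\le t<3,\\ 0,&3\le t<4,\\ u^2(t-1)dt,&4\le t\le5.\end{cases}$$
The costs are $J^1=\|u^1\|^2+\mathbb Ex(5)^2$ and $J^2=\|u^2\|^2+\Lambda\,\mathbb Ex(1)^2$.

**Theorem 5.1.** *In this example, let $\Lambda\ge256$. Then $V=\Lambda/(\Lambda+4)<1$, whereas $V_1\ge\sqrt\Lambda$. Moreover, for all $N\ge1$,*
$$\frac1{12\sqrt{N+1}}\le V_N-V\le\frac{C(\Lambda)}{\sqrt N}.$$

*Proof.* Put $z=x(1)$, $Z_1=W(2)-W(1)$, $Z_2=W(3)-W(2)$ and $v=\int_3^4u^2dt$. Then $x(5)=(z+Z_1)Z_2+v$ and $J^2\ge\mathbb Ev^2+\Lambda\mathbb Ez^2$. The follower's first-order condition is $u^1(t)=-\mathbb E[z+Z_2v\,|\,\mathcal F_t]$ for $t\le1$. Integrating and taking expectations, we get
$$\mathbb E[Z_2v]=1-2\mathbb Ez. \tag{5.1}$$
Therefore
$$J^2\ge(1-2\mathbb Ez)^2+\Lambda(\mathbb Ez)^2\ge\frac\Lambda{\Lambda+4}.$$
Let $z_*=2/(\Lambda+4)$ and $m_*=1-2z_*$. Equality is attained by $u^2=m_*Z_21_{[3,4]}$, which induces $z=z_*$. This is the rational feedback $m_*x(3)/x(2)$.

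Let $h_n$ be the orthonormal Hermite polynomials for the standard Gaussian law, and let $K_N=\sum_{n=0}^Nh_n^2$. Suppose first that $v\in L^2$ is a polynomial of degree at most $N$ in values $x(s)$, $s\le4$. Each value after time $2$ is $x(2)$ times a variable independent of $\mathcal F_2$. Monomials containing no such value contribute nothing to $\mathbb E[Z_2v|\mathcal F_2]$. Conditioning further on $Z_1$ and $\mathcal F_1$, we get
$$\mathbb E[Z_2v\,|\,\mathcal F_1,Z_1]=Q(Z_1),\qquad Q=\sum_{n=0}^Nq_nh_n,\qquad Q(-z)=0,$$
with $\mathcal F_1$-measurable coefficients. Here $q_0=\mathbb E[Z_2v|\mathcal F_1]$ and $\sum q_n^2\le\mathbb E[v^2|\mathcal F_1]$. Since $Q(-z)=0$, the Cauchy–Schwarz inequality gives $q_0^2\le(K_N(z)-1)\sum_{n\ge1}q_n^2$. Hence
$$\mathbb E[Z_2v|\mathcal F_1]^2\le\big(1-1/K_N(z)\big)\,\mathbb E[v^2|\mathcal F_1].$$
This inequality passes to $L^2$-limits, so it holds for every feedback of degree $N$. With (5.1), it yields
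$$(1-2\mathbb Ez)^2\le\big(1-\mathbb E[1/K_N(z)]\big)\,\mathbb Ev^2. \tag{5.2}$$

Let $s^2=\mathbb Ez^2$. If $s>1/4$, then $J^2>\Lambda/16\ge\sqrt\Lambda\ge16$, and both lower bounds hold. Suppose that $s\le1/4$, so that $1-2\mathbb Ez\ge1/2$. Since $K_1(z)=1+z^2$, for $N=1$ we obtain
$$J^2\ge\frac1{4s^2}+\Lambda s^2\ge\sqrt\Lambda.$$
For general $N$, we use Mehler's formula [12]:
$$\sum_{n\ge0}\rho^nh_n(z)^2=(1-\rho^2)^{-1/2}\exp\frac{\rho z^2}{1+\rho},\qquad0<\rho<1. \tag{5.3}$$
Taking $\rho=N/(N+1)$ gives $K_N(z)\le\sqrt{N+1}\exp(1+z^2/2)$. By Jensen's inequality, $\mathbb E[1/K_N(z)]\ge1/(3\sqrt{N+1})$. Then (5.2) gives
$$J^2\ge V+(1-2\mathbb Ez)^2\,\mathbb E[1/K_N(z)]\ge V+\frac1{12\sqrt{N+1}}.$$

For the upper bound, let
$$Q=m_*\Big[1-\frac{\sum_{n=1}^Nh_n(-z_*)h_n}{K_N(z_*)-1}\Big],\qquad u^2=Q(Z_1)Z_21_{[3,4]}.$$
This control induces $z=z_*$. Since $Q(-z_*)=0$, on $[3,4]$ it is a polynomial of degree at most $N$ in $x(2)$ and $x(3)$. Its cost is $V+m_*^2/(K_N(z_*)-1)$. Karamata's Tauberian theorem [5, Section XIII.5] states that if $a_n\ge0$ and $\sum a_n\rho^n\sim C(1-\rho)^{-1/2}$ as $\rho\uparrow1$, then $\sum_{n\le N}a_n\sim2C\sqrt{N/\pi}$. Applied to (5.3), it shows that $K_N(z_*)$ has order $\sqrt N$. ∎

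## 6 Concluding remarks

In the game (2.1)–(2.2), both players have uniformly convex problems and the Stackelberg solution is unique. Nevertheless, under (H1), any memory in the diffusion makes linear feedback of the state strictly suboptimal. Under the explicit conditions of Theorem 4.3, no state feedback is optimal at all. A general extension of [8] must therefore let the leader observe more than the elephant memory of the state, for instance the Brownian motion itself.

Theorem 4.3 concerns exact representation. It does not assert a positive gap in value for nonlinear feedbacks. It also leaves open the cases $k(0)=0$ and $\Delta=0$, and long horizons when $\Delta_1\le0$. Diffusions of the form (2.1) with $c=0$ are not covered by our arguments.
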